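# Blackwell approachability with partial monitoring: dimension-free bounds and optimal dependence on the signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Perchet proved that approachable polytopes can be approached at rate $T^{-1/3}$ under partial monitoring. Their constant involves two polytopial decompositions, whose size can be exponential in the number of actions. We prove a bound of order $(\log^2N/\lambda T)^{1/3}$ with a universal constant, for payoffs in the unit ball. Here $N$ is the number of distinct payoff vectors, and $\lambda$ is a condition number of the signals alone. The bound depends neither on the dimension nor on the approachable convex target. It follows from a finer estimate, whose dependence on the signals and on the horizon is worst-case optimal over the games derived from any given signalling structure. We also show that the factor $\log^2N$ cannot be improved. Finally, for the orthant, we remove the sizes of both decompositions from the bound of Kwon and Perchet, with a strategy of constant per-step complexity.

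## 1. Introduction

In Blackwell's approachability problem [Bla56], a decision maker collects vector payoffs against Nature and tries to steer their average to a target set. Suppose the payoffs lie in the unit ball and Nature's actions are observed. Then every approachable convex set can be reached within $O(T^{-1/2})$ after $T$ stages. The constant is universal: the dimension, the number of actions and the shape of the target play no role.

This paper asks what replaces that bound under *partial monitoring*, where only a random signal is observed at each stage.

### 1.1. Previous work

Regret minimization with partial monitoring goes back to [Rus99], and a lower bound of order $T^{-1/3}$ was proved in [CBLS06]. Perchet [Per11] characterized the approachable convex sets, with a convergence exponent that depends on the size of the game. Mannor, Perchet and Stoltz [MPS14] obtained the rate $T^{-1/5}$ for polytopes, and treated other convex sets by approximation.

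The closest work is that of Kwon and Perchet [KP17]. Their Theorem 6.1 bounds the expected Euclidean distance to an approachable orthant, with leading term

$$\frac{16\,\|\mathbf g\|_2^{1/3}\,(L_{\mathbf r}\,|\mathcal I|\,|\mathcal K|\,|\mathcal A|)^{2/3}}{T^{1/3}}.\tag{1}$$

Here $\mathcal I$ is the action set of the decision maker and $L_{\mathbf r}$ is a Lipschitz constant. The set $\mathcal K$ indexes a decomposition of the set of signal laws, and $\mathcal A$ is the vertex set of a decomposition of the mixed actions. For outcome-dependent signals they obtain the rate $T^{-1/2}$, with a factor $|\mathcal K||\mathcal A|$. In their Section 8.3 they raise the question of improving the dependence on $|\mathcal I|$, $|\mathcal K|$ and $|\mathcal A|$.

More is known for scalar regret. Lattimore and Szepesvári [LS19] improved the constants for the standard regret. Lattimore [Lat22] characterized the exponent of Rustichini's regret in each finite game, without addressing the constant.

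### 1.2. Main contributions

We attach to each signalling structure an *information profile* $\lambda(\gamma)$. It measures how much can be learnt per stage when a fraction $\gamma$ of the play is devoted to exploration. Let $\rho(t)$ be the solution of $t\rho^2\lambda(\rho)=1$, truncated at $1$, and let $N$ be the number of distinct payoff vectors.

Our main result (Theorem 6.1) is that every approachable closed convex set can be approached, at all times $T$, within

$$800\,\|\mathbf g\|_2\;\rho\!\left(\frac{T}{\log^2N}\right)\ \leqslant\ 800\,\|\mathbf g\|_2\left(\frac{\log^2N}{\lambda(1)\,T}\right)^{1/3}.$$

For the sup-norm distance to an orthant of $\mathbb R^d$, the factor $\log^2N$ becomes $\log(d+1)$. Three further results complete the picture.

- The sup-norm bound is tight up to a universal factor, at every horizon, over the games derived from any given signalling structure (Theorem 4.4). The same examples match the Euclidean bound with $\log N$ in place of $\log^2N$.
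- The square is necessary: for a family of games with $N\to\infty$, the Euclidean bound is tight up to a universal factor at all large horizons (Theorem 4.6).
- The factor $|\mathcal K||\mathcal A|$ can be deleted from (1) in every game, while keeping a constant per-step complexity (Theorem 7.1).

Several tools are borrowed. Combining minimax duality with an entropy argument is the method of [RVR16, BDKP15, LS19], and Hellinger distances are used in that context in [FRSS22]. Chaining of information bounds appears in [AAV18, GROS24]. Proposition 5.1 builds on the stability of solutions of linear programs [MS87, Li93]. Lemma 5.3 uses a perceptron covering argument as in [Zha02]. It shares the norm between scales, as in the chaining bounds for uniformly convex bodies [Tal14, vH18].

### 1.3. Outline

Section 2 describes the game and defines the profile. Section 3 expresses approachability through linear tests. The lower bounds are in Section 4. The strategy is built in Section 5 and analyzed in Section 6. Section 7 gives the efficient strategy for the orthant, and Section 8 discusses the scope of the results. Three technical lemmas are proved in Appendix A.

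### 1.4. Notation

Components of vectors are written as superscripts, $\langle\cdot|\cdot\rangle$ is the scalar product, and $[n]=\{1,\dots,n\}$. The set of probability distributions on $\mathcal X$ is $\Delta(\mathcal X)$. For a sequence $(u_t)$, we write $\bar u_T$ for its average over $t\leqslant T$. Logarithms are natural, $H$ is Shannon entropy, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.

The Hellinger distance is $\mathbf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the classical inequalities

$$\tfrac14\|P-Q\|_1^2\leqslant\mathbf h^2(P,Q)\leqslant \mathrm{KL}(P,Q)\leqslant\sum_s\frac{(P^s-Q^s)^2}{Q^s},\qquad \|P-Q\|_1^2\leqslant2\,\mathrm{KL}(P,Q).\tag{2}$$

## 2. The game

### 2.1. Ingredients and play

The decision maker and Nature have finite action sets $\mathcal I$ and $\mathcal J$, and $\mathcal S$ is a finite set of signals. The payoff function $\mathbf g:\mathcal I\times\mathcal J\to\mathbb R^d$ and the signalling structure $\mathbf s:\mathcal I\times\mathcal J\to\Delta(\mathcal S)$ are known. Functions on $\mathcal I\times\mathcal J$ are extended bilinearly.

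We set $\|\mathbf g\|_q=\max_{i,j}\|\mathbf g(i,j)\|_q$. We let $N$ be the number of distinct vectors $\mathbf g(i,j)$, with the convention $N=2$ if there is only one.

At stage $t$, the players simultaneously draw $i_t\in\mathcal I$ and $j_t\in\mathcal J$. The payoff is $g_t=\mathbf g(i_t,j_t)$, and a signal $s_t\sim\mathbf s(i_t,j_t)$ is drawn. The law of $i_t$ may depend on $(i_\tau,s_\tau)_{\tau<t}$ only. The law of $j_t$ may depend on the whole past.

### 2.2. Flags and the information profile

The *flag* of $y\in\Delta(\mathcal J)$ is $\mathbf f(y)=(\mathbf s(i,y))_{i\in\mathcal I}$. Let $\mathcal F=\mathbf f(\Delta(\mathcal J))$, and let $\mathbf f^{-1}(f)\subset\Delta(\mathcal J)$ be the set of mixed actions with flag $f$. We assume throughout that $\mathbf f$ is not constant, since otherwise there is nothing to learn. For $p\in\Delta(\mathcal I)$ and $f,f'\in\mathcal F$, put

$$\mathbf h_p^2(f,f')=\sum_{i\in\mathcal I}p^i\,\mathbf h^2(f^i,f'^i).$$

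A set $\mathcal B\subset\mathcal J$ is *identifiable* if $\mathbf f$ is injective on $\Delta(\mathcal B)$. Equivalently, the flags $\mathbf f(j)$, $j\in\mathcal B$, are linearly independent. A pair $y\neq y'$ is *admissible* if $y,y'\in\Delta(\mathcal B)$ for some identifiable $\mathcal B$.

**Definition 2.1.** For $p\in\Delta(\mathcal I)$, $\gamma\in[0,1]$ and $t>0$, let

$$\Lambda(p)=\inf_{(y,y')\text{ admissible}}\frac{\mathbf h_p^2(\mathbf f(y),\mathbf f(y'))}{\|y-y'\|_1^2},\qquad
\lambda(\gamma)=\min_{i\in\mathcal I}\ \max_{p\,:\,p^i\geqslant1-\gamma}\Lambda(p),$$

$$\rho(t)=\max\{\gamma\in(0,1]\ :\ t\gamma^2\lambda(\gamma)\leqslant1\}.$$

We call $\lambda$ the *information profile* of $\mathbf s$.

These quantities depend on $\mathbf s$ alone. If some action reveals $j$, then $\lambda(1)\geqslant1/4$. If the signals are outcome-dependent, meaning that $\mathbf s(i,j)$ does not depend on $i$, then $\lambda$ is constant.

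**Lemma 2.2.**

*(i) The function $\lambda$ is concave and nondecreasing, and $0<\lambda(1)\leqslant1/2$. The function $\rho$ is well defined and nonincreasing. If $\rho(t)<1$, then $t\rho(t)^2\lambda(\rho(t))=1$.*

*(ii) We have $\rho(t)\leqslant\min\{(\lambda(1)t)^{-1/3},(\lambda(0)t)^{-1/2}\}$, and $\rho(t/a)\leqslant\sqrt a\,\rho(t)$ for $a\geqslant1$.*

*(iii) For all $x\in\Delta(\mathcal I)$ and $\gamma\in[0,1]$, some $p\in\Delta(\mathcal I)$ satisfies $\|p-x\|_1\leqslant2\gamma$ and $\Lambda(p)\geqslant\lambda(\gamma)$.*

## 3. Approachability

Let $\mathbf d_q(\cdot,\mathcal C)$ be the distance to $\mathcal C$ in the norm $\|\cdot\|_q$. A closed convex set $\mathcal C$ is *approachable* if some strategy makes $\mathbb E[\mathbf d_2(\bar g_T,\mathcal C)]$ tend to $0$, uniformly over Nature's strategies.

**Proposition 3.1** ([Per11]). *A closed convex set $\mathcal C$ is approachable if and only if, for each $f\in\mathcal F$, there is $\mathbf x(f)\in\Delta(\mathcal I)$ such that $\mathbf g(\mathbf x(f),y)\in\mathcal C$ for all $y\in\mathbf f^{-1}(f)$.*

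To treat both norms together, we call *family of tests* a nonempty compact set $\mathcal U\subset[-1,1]^{\mathcal I\times\mathcal J}\times\mathbb R$ for which there is a map $\mathbf x:\mathcal F\to\Delta(\mathcal I)$ with

$$u(\mathbf x(f),y)\leqslant\alpha\qquad\text{for all }(u,\alpha)\in\mathcal U,\ f\in\mathcal F,\ y\in\mathbf f^{-1}(f).\tag{3}$$

The quantity to control is

$$\Phi_T=\max_{(u,\alpha)\in\mathcal U}\ \sum_{t=1}^T\big(u(i_t,j_t)-\alpha\big).$$

Condition (3) forces $\alpha\geqslant-1$, so $\Phi_T\leqslant2T$. By Proposition 3.1, an approachable set $\mathcal C$ gives rise to the following families.

- **Euclidean tests.** Suppose $\|\mathbf g\|_2=1$. Let $\mathcal C'$ be the intersection of $\mathcal C$ with the unit ball, which still satisfies the condition of Proposition 3.1. Take the pairs $(\langle z|\mathbf g\rangle,\ \max_{c\in\mathcal C'}\langle z|c\rangle)$ with $\|z\|_2\leqslant1$. Then $\Phi_T=T\,\mathbf d_2(\bar g_T,\mathcal C')\geqslant T\,\mathbf d_2(\bar g_T,\mathcal C)$.
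- **Coordinate tests.** Suppose $\|\mathbf g\|_\infty=1$ and $\mathcal C=c+\mathbb R^d_-$. Take $(0,0)$ and the pairs $(\mathbf g^n,c^n)$ for $n\in[d]$. Then $\Phi_T=T\,\mathbf d_\infty(\bar g_T,\mathcal C)$.

## 4. On the lower bounds

Both lower bounds use Assouad's method [Ass83], in the following form.

**Lemma 4.1.** *Let $(\mathbb P_\zeta)$ be laws indexed by a hypercube $\{\pm1\}^{\mathcal R}$. Suppose that $\mathrm{KL}(\mathbb P_\zeta,\mathbb P_{\zeta'})\leqslant1/2$ whenever $\zeta$ and $\zeta'$ differ in one coordinate. Then, for every $r\in\mathcal R$ and every statistic $X$ with values in $[-1,1]$, the average over $\zeta$ of $1-\zeta^r\,\mathbb E_\zeta[X]$ is at least $1/2$.*

*Proof.* Pair the indices that differ only in coordinate $r$. By (2), each pair satisfies $|\mathbb E_\zeta X-\mathbb E_{\zeta'}X|\leqslant1$. □

Below, $\mathbb P_\zeta$ is the law of the actions and signals of the decision maker when Nature plays i.i.d. according to a parameter $\zeta$. By the chain rule, $\mathrm{KL}(\mathbb P_\zeta,\mathbb P_{\zeta'})$ is the expected sum, under $\mathbb P_\zeta$, of the divergences between the two signal laws of the actions played.

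### 4.1. The profile governs every signalling structure

A signalling structure may have too few actions to support a hard decision problem. We therefore allow actions to be copied, and we allow Nature's actions to be deleted or given public labels.

**Definition 4.2.** A structure $\mathbf s'$ on $\mathcal I'\times\mathcal J'$ is *derived from* $\mathbf s$ if there are a surjection $i'\mapsto i$ onto $\mathcal I$, a map $j'\mapsto j$ into $\mathcal J$, and a labelling $j'\mapsto\ell$, such that $\mathbf s'(i',j')$ is the law of $(\ell,s)$ with $s\sim\mathbf s(i,j)$.

These operations cost at most a constant factor in the profile.

**Lemma 4.3.** *If $\mathbf s'$ is derived from $\mathbf s$, then $\lambda'\geqslant\lambda/3$, and hence $\rho'\leqslant\sqrt3\,\rho$.*

**Theorem 4.4.** *Let $\mathbf s$ be any signalling structure and let $T,n\geqslant1$. There is a game with signals derived from $\mathbf s$, with $d=2^n+1$ and $\|\mathbf g\|_\infty\leqslant1$, and an approachable translate $\mathcal C$ of $\mathbb R^d_-$, with the following property. Against every strategy of the decision maker, some i.i.d. strategy of Nature gives*

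$$\mathbb E[\mathbf d_2(\bar g_T,\mathcal C)]\geqslant\mathbb E[\mathbf d_\infty(\bar g_T,\mathcal C)]\geqslant\frac{\rho(T/n)}{256}.$$

*This game also satisfies $\|\mathbf g\|_2\leqslant\sqrt2$ and $N\leqslant10\cdot2^n$.*

Conversely, Theorem 6.1 and Lemma 4.3 bound the expected sup-norm distance by $123\,\rho(T/n)$ in all derived games with $d=2^n+1$ and $\|\mathbf g\|_\infty\leqslant1$.

*Proof.* Put $\gamma=\rho(T/n)$ and $\varepsilon=\gamma/16$.

*Two distributions that are hard to distinguish.* Let $i_0$ attain the minimum defining $\lambda(\gamma)$, and let $\mathcal P=\{p:p^{i_0}\geqslant1-\gamma\}$. For an admissible pair $\theta=(y,y')$, define

$$a_\theta^i=\frac{\mathbf h^2(\mathbf s(i,y),\mathbf s(i,y'))}{\|y-y'\|_1^2},\qquad \xi_\theta=\frac{y-y'}{\|y-y'\|_1},\qquad m_\theta=\frac{y+y'}4+\frac{|\xi_\theta|}2 .$$

Both $\xi_\theta$ and the probability vector $m_\theta$ are supported on an identifiable set $\mathcal B_\theta$. The inequality $(b-b')^2\leqslant2(b+b')(\sqrt b-\sqrt{b'})^2$ gives

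$$\sum_{s}\frac{(\mathbf s(i,\xi_\theta)^s)^2}{\mathbf s(i,m_\theta)^s}\leqslant8a^i_\theta .\tag{4}$$

We have $\max_{p\in\mathcal P}\inf_\theta\langle p|a_\theta\rangle=\lambda(\gamma)>0$. By Sion's minimax theorem, some finite convex combination $a=\sum_\theta w_\theta a_\theta$ satisfies $\langle p|a\rangle\leqslant2\lambda(\gamma)$ for all $p\in\mathcal P$.

Let $\mathcal J_0$ be the disjoint union of the sets $\mathcal B_\theta$ in this combination, each labelled by its index $\theta$. On $\mathcal J_0$, define $m=(w_\theta m_\theta)_\theta$, $\xi=(w_\theta\xi_\theta)_\theta$ and $y_{\pm1}=m\pm\varepsilon\xi$. Since $|\xi|\leqslant2m$, the vectors $y_{\pm1}$ are probability vectors bounded below by $m/2$. By (2) and (4), their labelled signal laws under action $i$ have divergence at most $64\varepsilon^2a^i$, in either order.

Let $\sigma=\frac12(\operatorname{sgn}\xi-\langle\operatorname{sgn}\xi|m\rangle)$, with $\operatorname{sgn}0=1$. This vector takes two values, both in $[-1,1]$. Since $\xi$ has sum $0$ and $\|\xi\|_1=1$, we get $\langle\sigma|y_{\pm1}\rangle=\pm\varepsilon/2$.

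*The game.* The decision maker chooses $(i,\beta)\in\mathcal I\times\{\pm1\}^n$. Nature chooses $(j,r,\zeta)\in\mathcal J_0\times[n]\times\{\pm1\}^n$. The signal consists of $r$, the label of $j$, and a draw from $\mathbf s(i,j)$.

Write $e_0$ and $(e_\zeta)_{\zeta\in\{\pm1\}^n}$ for the canonical basis of $\mathbb R^d$. The payoff and the target are

$$\mathbf g=\mathbb 1_{\{i\neq i_0\}}\,e_0+\Big(\frac12+\frac{\sigma^j(\zeta^r-\beta^r)}4\Big)e_\zeta,\qquad
\mathcal C=\Big\{u:\ u^0\leqslant0,\ u^\zeta\leqslant\tfrac12\text{ for all }\zeta\Big\}.$$

The coefficient of $e_\zeta$ lies in $[0,1]$ and takes at most five values. This gives the stated bounds on the norms and on $N$.

The flag determines the law of $(j,r)$, because each $\mathcal B_\theta$ is identifiable. Respond with $i_0$, and let $\beta^{r'}$ be the sign of $\mathbb E[\sigma^j\mathbb 1_{\{r=r'\}}]$ for each $r'\in[n]$. Fix $\zeta$. Since the coefficient above is nonnegative, component $\zeta$ of the expected payoff is at most $\frac12+\frac14\mathbb E[\sigma^j(\zeta^r-\beta^r)]\leqslant\frac12$. Hence $\mathcal C$ is approachable.

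*The lower bound.* With parameter $\zeta$, Nature draws $r$ uniformly, draws $j\sim y_{\zeta^r}$, and plays $(j,r,\zeta)$. If $\mathbb E_\zeta[\bar g^0_T]>\gamma$ for some $\zeta$, we are done.

Otherwise, the expected empirical distribution of $(i_t)_{t\leqslant T}$ lies in $\mathcal P$ for every $\zeta$. Neighbouring parameters then satisfy

$$\mathrm{KL}(\mathbb P_\zeta,\mathbb P_{\zeta'})\leqslant\frac Tn\cdot64\varepsilon^2\cdot2\lambda(\gamma)\leqslant\frac{128\,\varepsilon^2}{\gamma^2}=\frac12.$$

Moreover,

$$\mathbb E_\zeta[\bar g_T^\zeta]-\frac12=\frac{\varepsilon}{8n}\sum_{r=1}^n\big(1-\zeta^r\,\mathbb E_\zeta[\bar\beta_T^r]\big).$$

By Lemma 4.1, the average of this quantity over $\zeta$ is at least $\varepsilon/16=\gamma/256$. □

### 4.2. The squared logarithm is necessary

Fix a finite set $\mathcal Q$ and numbers $0\leqslant\eta_0\leqslant\eta_1\leqslant1/2$ with $\eta_1>0$. Put

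$$\mu(\gamma)=(1-\gamma)\eta_0^2+\gamma\eta_1^2.$$

In the *two-marginal structure*, the decision maker chooses $i\in\{0,1\}$ and Nature chooses $(\chi,b)\in\mathcal Q\times\{0,1\}$. A public fair coin decides whether the signal is $\chi$ or a random sign with mean $\eta_ib$. The flag therefore determines the laws of $\chi$ and of $b$, but not their joint law.

**Lemma 4.5.** *The two-marginal structure satisfies $\lambda(\gamma)\geqslant\mu(\gamma)/104$.*

**Theorem 4.6.** *For every $K\geqslant1$ and all $\eta_0,\eta_1$ as above, there is a game with $2^K\leqslant N\leqslant256^K$ and $\mu/312\leqslant\lambda\leqslant\mu/8$, and an approachable polyhedral cone $\mathcal C$, with the following property. Let $T$ be large enough that $\rho(T/K^2)\leqslant4^{-K}$. Against every strategy of the decision maker, some i.i.d. strategy of Nature gives*

$$\mathbb E[\mathbf d_2(\bar g_T,\mathcal C)]\geqslant\frac{\|\mathbf g\|_2}{4800}\ \rho\!\left(\frac T{\log^2N}\right).$$

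For $\eta_0=0$, this is of order $\|\mathbf g\|_2(\log^2N/\lambda(1)T)^{1/3}$. For $\eta_0=\eta_1$, the signals are outcome-dependent and the order is $\|\mathbf g\|_2\log N/\sqrt{\lambda(1)T}$.

The construction hides $K4^k$ bits at each scale $k\in[K]$. A single noisy sign carries information on all $K$ scales at once.

*Proof.* *Parameters and contexts.* Let $\mathcal Q=\{\pm1\}^K$. For $\chi,\chi'\in\mathcal Q$, put

$$\psi(\chi)=\sum_{k=1}^K2^{-k}\chi^k,\qquad D(\chi,\chi')=\max_{k}\,2^{-k}\mathbb 1_{\{\chi^k\neq\chi'^k\}}.$$

Then $|\psi(\chi)-\psi(\chi')|\leqslant4D(\chi,\chi')\leqslant2$.

Let $\mathcal V$ be the set of words $v$ over a four-letter alphabet with length $|v|\in[K]$. A *parameter* is an element $\zeta\in\{\pm1\}^{\mathcal V\times[K]}$, and we write $\zeta^v=(\zeta^{v,r})_{r}\in\mathcal Q$.

A *context* $\ell$ consists of a word of length $K$, with prefixes $v_1,\dots,v_K$, an index $r\in[K]$, and a vector $\sigma\in\mathcal Q$. Define

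$$\chi_{\zeta,\ell}=(\sigma^k\zeta^{v_k,r})_{k\in[K]}\in\mathcal Q.$$

The payoff space has an orthonormal basis formed by $e_0$ and the vectors $e_{v,w}$, for $v\in\mathcal V$ and $w\in\mathcal Q$. Set

$$z_\zeta=e_0+\frac1{\sqrt K}\sum_{v\in\mathcal V}2^{-|v|}e_{v,\zeta^v},\qquad
\mathcal E(\ell,\chi)=\{0\}\cup\{e_{v_k,w}:\ k\in[K],\ w\in\mathcal Q,\ \sigma^kw^r\neq\chi^k\}.$$

There are $4^k$ words of length $k$, so $\|z_\zeta\|_2=\sqrt2$. Directly from the definitions,

$$\max_{e\in\mathcal E(\ell,\chi)}\langle z_\zeta|e\rangle=\frac{D(\chi,\chi_{\zeta,\ell})}{\sqrt K}.\tag{5}$$

*The game.* The decision maker chooses $i\in\{0,1\}$ and a parameter $\beta$. Nature chooses $j=(\ell,\chi,b,e)$, where $e\in\mathcal E(\ell,\chi)$ if $b=0$, and $e=0$ if $b=1$. The signal is that of the two-marginal structure for $(i,(\chi,b))$, together with the label $\ell$.

Lemmas 4.3 and 4.5 give $\lambda\geqslant\mu/312$. Two actions of Nature that differ only in $b$ form an admissible pair, and their signal laws under $i$ satisfy $\mathbf h^2\leqslant\eta_i^2/2$. This gives $\lambda\leqslant\mu/8$.

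Define

$$\mathbf c_\zeta(j)=4D(\chi,\chi_{\zeta,\ell})+b\,\psi(\chi_{\zeta,\ell}),\qquad
\mathbf g((i,\beta),j)=4e+\Big(i+\frac{b\,\psi(\chi)-\mathbf c_\beta(j)}{\sqrt K}\Big)e_0,$$

and let $\mathcal C=\{u:\langle z_\zeta|u\rangle\leqslant0\text{ for all }\zeta\}$.

The coefficient of $e_0$ lies in $[-4,1]$, so $\|\mathbf g\|_2\leqslant4\sqrt2$. This coefficient is determined by $(i,b,\chi,\chi_{\beta,\ell})$, and $e$ takes between $2^K$ and $2\cdot8^K$ values. Hence $2^K\leqslant N\leqslant8\cdot32^K\leqslant256^K$.

For every parameter $\zeta$,

$$\langle z_\zeta|\mathbf g((i,\beta),j)\rangle\leqslant i+\frac{\mathbf c_\zeta(j)-\mathbf c_\beta(j)}{\sqrt K}.\tag{6}$$

If $b=0$, this follows from (5), with equality when $e$ attains the maximum. If $b=1$, it follows from the Lipschitz property of $\psi$, with equality when $\chi=\chi_{\zeta,\ell}$.

The flag determines the laws of $(\ell,\chi)$ and of $(\ell,b)$, hence the mean of each $\mathbf c_\zeta$. Respond with $i=0$ and a parameter $\beta$ maximizing this mean. By (6), every compatible payoff lies in $\mathcal C$, so $\mathcal C$ is approachable.

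*The lower bound.* Put $\gamma=\rho(T/K^2)$ and $\varepsilon=\gamma/(50\sqrt K)$. Since $\varepsilon\leqslant4^{-K-1}$, the number

$$q_{\zeta,\ell}=2^{-K-1}+\varepsilon\sum_{k=1}^K2^k\chi^k_{\zeta,\ell}$$

lies in $[0,2^{-K}]$.

With parameter $\zeta$, Nature draws $\ell$ and $\chi$ independently and uniformly. If $\chi=\chi_{\zeta,\ell}$, she sets $b=1$ with probability $2^Kq_{\zeta,\ell}$. In all other cases she sets $b=0$ and takes $e$ attaining (5). Equality then holds in (6), and the probability of $b=1$ given $\ell$ is $q_{\zeta,\ell}$.

The mean of $D(\chi,\chi_{\beta,\ell})$ does not depend on $\beta$. Averaging over $\sigma$ cancels the constant term and all products of different scales, so for fixed $\beta$,

$$\mathbb E_\zeta[b\,\psi(\chi_{\beta,\ell})]=\mathbb E[q_{\zeta,\ell}\,\psi(\chi_{\beta,\ell})]=\frac\varepsilon K\sum_{v,r}4^{-|v|}\zeta^{v,r}\beta^{v,r}.$$

It follows that

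$$\sqrt2\;\mathbb E_\zeta[\mathbf d_2(\bar g_T,\mathcal C)]\geqslant\mathbb E_\zeta\langle z_\zeta|\bar g_T\rangle
=\mathbb E_\zeta[\bar i_T]+\frac{\varepsilon}{K^{3/2}}\sum_{v,r}4^{-|v|}\big(1-\zeta^{v,r}\,\mathbb E_\zeta[\bar\beta^{v,r}_T]\big).\tag{7}$$

We claim that the right-hand side is at least $\gamma/100$ for some $\zeta$. Both of its terms are nonnegative, so we may assume $\mathbb E_\zeta[\bar i_T]\leqslant\gamma$ for all $\zeta$.

Flip one coordinate $\zeta^{v,r}$ with $|v|=k$. The law of $(\ell,\chi)$ is unchanged. The number $q_{\zeta,\ell}$ changes by $2^{k+1}\varepsilon$, on a set of contexts of probability $4^{-k}/K$.

By (2), two random signs with means $m,m'\in[0,1/2]$ have divergence at most $\frac43(m-m')^2$. The sign is shown with probability $1/2$, so the divergence per stage is at most $4\eta_i^2\varepsilon^2/K$. Since $T\gamma^2\lambda(\gamma)\leqslant K^2$,

$$\mathrm{KL}(\mathbb P_\zeta,\mathbb P_{\zeta'})\leqslant\frac{4\varepsilon^2T\mu(\gamma)}K\leqslant\frac{1248\,\varepsilon^2K}{\gamma^2}<\frac12.$$

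Now $\sum_{v,r}4^{-|v|}=K^2$. By Lemma 4.1, the right-hand side of (7) averages at least $\varepsilon\sqrt K/2=\gamma/100$, which proves the claim.

For this $\zeta$, the expected distance is at least $\gamma/(100\sqrt2)\geqslant\|\mathbf g\|_2\,\gamma/800$. Finally $\log N\leqslant6K$, so $\rho(T/\log^2N)\leqslant6\gamma$ by Lemma 2.2. □

## 5. Construction of the strategy

### 5.1. The worst payoff compatible with a flag

For $c\in\mathbb R^{\mathcal J}$ and $f\in\mathcal F$, let

$$\phi(c,f)=\max\{\langle c|y\rangle:\ y\in\mathbf f^{-1}(f)\}.$$

This function is concave in $f$, and $1$-Lipschitz in $c$ for the sup norm. It is piecewise affine in $f$, possibly with very many pieces. The next estimate does not depend on their number.

**Proposition 5.1.** *If $\Lambda(p)>0$, then for all $c,c'\in\mathbb R^{\mathcal J}$ and $f,f'\in\mathcal F$,*

$$\big|\phi(c',f')-\phi(c',f)-\phi(c,f')+\phi(c,f)\big|\leqslant\frac{\pi}{2\sqrt{\Lambda(p)}}\ \|c-c'\|_\infty\ \mathbf h_p(f,f').$$

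*Proof.* For each non-identifiable set $\mathcal B$, fix a vector $\xi_{\mathcal B}\neq0$ supported on $\mathcal B$, with sum zero and $\mathbf f(\xi_{\mathcal B})=0$. Call $c$ *generic* if it is orthogonal to none of these finitely many vectors.

Let $c$ be generic. The support $\mathcal B$ of a maximizer $y$ in $\phi(c,f)$ is identifiable, since otherwise one of $y\pm\varepsilon\xi_{\mathcal B}$ would do better for small $\varepsilon$. Applying this to the midpoint of two maximizers shows that the maximizer is unique. Denote it by $\mathbf y(c,f)$.

Every $\tilde y\in\Delta(\mathcal B)$ is the maximizer for its own flag. Otherwise $y+\varepsilon\big(\mathbf y(c,\mathbf f(\tilde y))-\tilde y\big)$ would be feasible for small $\varepsilon>0$ and would improve on $y$. Thus $\mathcal F$ is covered by finitely many simplices $\mathbf f(\Delta(\mathcal B))$, with $\mathcal B$ identifiable, on each of which $\mathbf y(c,\cdot)$ takes its values in $\Delta(\mathcal B)$.

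Let $f_\tau=(1-\tau)f+\tau f'$. Choose $0=\tau_0<\dots<\tau_q=1$ such that consecutive points $f_{\tau_{l-1}}$ and $f_{\tau_l}$ lie in a common simplex of this cover. By the definition of $\Lambda$,

$$\|\mathbf y(c,f)-\mathbf y(c,f')\|_1\leqslant\Lambda(p)^{-1/2}\sum_{l=1}^q\mathbf h_p(f_{\tau_{l-1}},f_{\tau_l}).$$

The sum is at most the Euclidean length of the curve $\tau\mapsto(\sqrt{p^if_\tau^{is}})_{i,s}$. By Cauchy–Schwarz, $(\sqrt{f^{is}}+\sqrt{f'^{is}})^2\leqslant f^{is}_\tau/(\tau(1-\tau))$. The squared speed of the curve is therefore

$$\sum_{i,s}p^i\,\frac{(f'^{is}-f^{is})^2}{4f_\tau^{is}}\leqslant\frac{\mathbf h_p^2(f,f')}{4\tau(1-\tau)}.$$

Since $\int_0^1(\tau(1-\tau))^{-1/2}\,d\tau=\pi$, we obtain, for every generic $c$,

$$\|\mathbf y(c,f)-\mathbf y(c,f')\|_1\leqslant\frac{\pi\,\mathbf h_p(f,f')}{2\sqrt{\Lambda(p)}}.\tag{8}$$

By continuity, it suffices to prove the proposition when $c$ is generic. Then $c_\tau=(1-\tau)c+\tau c'$ is generic for all but finitely many $\tau$. At each generic point, the piecewise affine function $\tau\mapsto\phi(c_\tau,f')-\phi(c_\tau,f)$ has derivative $\langle c'-c\,|\,\mathbf y(c_\tau,f')-\mathbf y(c_\tau,f)\rangle$. Integrating and using (8) gives the result. □

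### 5.2. From tests to short descriptions

**Definition 5.2.** A family of tests has *complexity at most* $\Gamma>0$ if the following holds. For every random test $(U,\alpha)$ taking finitely many values, there are random variables $W_k$ and $U_k\in\mathbb R^{\mathcal I\times\mathcal J}$, for $k\geqslant1$, such that:

- $W_k$ is a function of $U$, and it determines $U_k$ and $W_1,\dots,W_{k-1}$;
- $\|U-U_k\|_\infty\leqslant2^{-k}$;
- $\sum_{k\geqslant1}2^{-k}\sqrt{H(W_k)}\leqslant\Gamma$.

Coordinate tests have complexity at most $\sqrt{\log(d+1)}$, as is seen by taking $W_k=U_k=U$.

**Lemma 5.3.** *Euclidean tests have complexity at most $16\log N$.*

*Proof.* Write $U=\langle z|\mathbf g\rangle$, where $z$ is a function of $U$ and $\|z\|_2\leqslant1$. Let $K=\lceil\log_2N\rceil$, and note that $K\leqslant2\log N$ for all integers $N\geqslant2$. Let $\mathcal G$ be the set of the at most $2N$ vectors $\pm\mathbf g(i,j)$, in a fixed order.

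Start from the residual $r=z$ and run phases $k=1,\dots,K$. In phase $k$, as long as some $v\in\mathcal G$ has $\langle r|v\rangle>2^{-k}$, record the first such $v$ and replace $r$ by $r-2^{-k}v$. Each step lowers $\|r\|_2^2$ by at least $4^{-k}$. If $m_k$ is the number of steps in phase $k$, then

$$\sum_{k=1}^K4^{-k}m_k\leqslant1.\tag{9}$$

For $k\leqslant K$, let $W_k$ be the record of the first $k$ phases. Let $U_k=\langle z-r|\mathbf g\rangle$, where $r$ is the residual after phase $k$. Then $W_k$ determines $U_k$, and $\|U-U_k\|_\infty\leqslant2^{-k}$.

With an end marker, the record of phase $k$ is a word of length $m_k+1$ in a prefix code over $2N+1$ symbols. Its entropy is thus at most $(\mathbb E[m_k]+1)\log(2N+1)\leqslant2K(\mathbb E[m_k]+1)$.

For $k>K$, let $U_k=2^{-k}\lfloor2^kU\rfloor$ entrywise, and $W_k=(W_K,U_k)$. Finer roundings determine coarser ones. Since $U(i,j)$ depends only on $\mathbf g(i,j)$, we have $H(U_k)\leqslant N\log(2^{k+1}+1)\leqslant2^K(k+1)$.

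Subadditivity of the entropy and of the square root now gives

$$\sum_{k\geqslant1}2^{-k}\sqrt{H(W_k)}\leqslant2\sqrt{2K}\sum_{k=1}^K2^{-k}\big(\sqrt{\mathbb E[m_k]}+1\big)+\sum_{k>K}2^{-k}\sqrt{2^K(k+1)}.$$

By (9) and Cauchy–Schwarz, the first sum on the right is at most $\sqrt K+1$. In the second sum, the first term is below $0.7$ and consecutive ratios are below $0.6$, so the sum is at most $2$. The total is at most $4\sqrt2K+2\leqslant8K\leqslant16\log N$. □

### 5.3. The auxiliary finite game

Fix a family of tests and an integer $M\geqslant1$, and consider the following zero-sum game. The decision maker chooses a pure strategy for $M$ stages. Nature chooses a pure strategy for $M$ stages and a date $\nu\in[M]$, which she does not announce. The decision maker pays $\mathbb E[\Phi_\nu]$.

This game is finite, so it has a value $V_M$ in mixed strategies. The decision maker has perfect recall. By Kuhn's theorem, he therefore has a strategy in the sense of Section 2.1 that guarantees

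$$\mathbb E[\Phi_n]\leqslant V_M\qquad\text{for all }n\leqslant M\text{ and all strategies of Nature.}\tag{10}$$

### 5.4. The strategy for the repeated game

Divide time into consecutive blocks of lengths $1,2,4,\dots$ In the block of length $M$, ignore the earlier blocks and play a strategy satisfying (10). No knowledge of the horizon is needed.

## 6. Main result

**Theorem 6.1.** *Let $\mathcal C\subset\mathbb R^d$ be an approachable closed convex set. The following bounds hold for all $T\geqslant1$ and all strategies of Nature.*

*(i) The strategy of Section 5.4, run with the Euclidean tests, guarantees*

$$\mathbb E[\mathbf d_2(\bar g_T,\mathcal C)]\leqslant800\,\|\mathbf g\|_2\;\rho\!\left(\frac T{\log^2N}\right)\leqslant800\,\|\mathbf g\|_2\,\min\left\{\left(\frac{\log^2N}{\lambda(1)T}\right)^{1/3},\ \frac{\log N}{\sqrt{\lambda(0)T}}\right\}.$$

*(ii) If $\mathcal C$ is a translate of $\mathbb R^d_-$, the same construction with the coordinate tests guarantees*

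$$\mathbb E[\mathbf d_\infty(\bar g_T,\mathcal C)]\leqslant50\,\|\mathbf g\|_\infty\;\rho\!\left(\frac T{\log(d+1)}\right).$$

The main step is to show that every family of tests with complexity at most $\Gamma$ satisfies

$$V_M\leqslant(5+3\pi)\,M\gamma,\qquad\text{where }\gamma=\rho(M/\Gamma^2).\tag{11}$$

If $\gamma=1$, this follows from $\Phi_\nu\leqslant2M$. We assume $\gamma<1$, so that $\Gamma\sqrt{M/\lambda(\gamma)}=M\gamma$.

By the minimax theorem, it suffices to fix a mixed strategy of Nature in the auxiliary game and to find a good response to it. The response forecasts Nature's flag and plays against that forecast. The analysis has three steps:

- learning a random variable of small entropy changes the forecast flags very little (Lemma 6.2);
- revealing the worst test scale by scale then shows that the intended actions nearly pass it (Lemma 6.3);
- the realized actions perform almost as well as the intended ones (Lemma 6.4).

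### 6.1. The response to a known strategy of Nature

The stages after $\nu$ do not affect the payment. In the analysis we replace $i_t,j_t,s_t$ by a dummy symbol for $t>\nu$. Let

$$O_t=(i_1,s_1,\dots,i_{t-1},s_{t-1},\mathbb 1_{\{\nu\geqslant t\}}),\qquad O_t^+=(O_t,j_1,\dots,j_t).$$

Note that $O_{t+1}$ determines $O_t$. On the event $\{\nu\geqslant t\}$, the response is as follows:

- let $\hat y_t$ be the conditional law of $j_t$ given $O_t$;
- let $x_t=\mathbf x(\mathbf f(\hat y_t))$, with $\mathbf x$ as in (3);
- by Lemma 2.2, choose $p_t$ with $\|p_t-x_t\|_1\leqslant2\gamma$ and $\Lambda(p_t)\geqslant\lambda(\gamma)$, and draw $i_t\sim p_t$.

On that event, $\hat y_t$ is a function of the past actions and signals of the decision maker. It involves only the rules he used before stage $t$. This defines a strategy by induction: he always plays as if $\nu\geqslant t$, and plays arbitrarily after histories that exclude this event.

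Let $(U,\alpha)$ be a test attaining $\Phi_\nu$, chosen as a function of the play. It takes finitely many values. Take $W_k$ and $U_k$ from Definition 5.2, and set $U_0=0$ and $W_0$ constant. Then

$$\|U_k-U_{k-1}\|_\infty\leqslant3\cdot2^{-k}\qquad(k\geqslant1).\tag{12}$$

### 6.2. Informed forecasts are close to uninformed ones

For a function $W$ of the play, let $\hat y_t^W$ be the conditional law of $j_t$ given $(O_t,W)$, on $\{\nu\geqslant t\}$. Since $W$ may depend on the future, conditioning on it also distorts the law of $(i_t,s_t)$ given $j_t$. The next lemma controls both effects.

**Lemma 6.2.** *Let $W$ be a function of the play, and let $Z\in[-1,1]^{\mathcal I\times\mathcal J}$ be a function of $W$. Then*

$$\mathbb E\sum_{t\leqslant\nu}\mathbf h_{p_t}\big(\mathbf f(\hat y^W_t),\mathbf f(\hat y_t)\big)\leqslant2\sqrt{MH(W)},\qquad
\mathbb E\sum_{t\leqslant\nu}\big(Z(i_t,j_t)-Z(p_t,j_t)\big)\leqslant\sqrt{2MH(W)}.$$

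*Proof.* On $\{\nu\geqslant t\}$, let $P_t$ and $P_t^W$ be the conditional laws of $(i_t,j_t,s_t)$ given $O_t$ and given $(O_t,W)$. Define also

$$Q_t^W(i,j,s)=p_t^i\,(\hat y_t^W)^j\,\mathbf s(i,j)^s.$$

A tilde will denote the marginal on $(i,s)$.

The conditional law of $(i_t,s_t)$ is $p_t^i\,\mathbf s(i,j_t)^s$, both given $O_t^+$ and given $(O_t,j_t)$. Since conditioning reduces entropy,

$$\mathbb E\big[\mathbb 1_{\{\nu\geqslant t\}}\mathrm{KL}(P_t^W,Q_t^W)\big]=I(W;i_t,s_t\mid O_t,j_t)\leqslant I(W;i_t,s_t\mid O_t^+)\leqslant H(W|O_t^+)-H(W|O_{t+1}^+).$$

Similarly,

$$\mathbb E\big[\mathbb 1_{\{\nu\geqslant t\}}\mathrm{KL}(\tilde P_t^W,\tilde P_t)\big]=I(W;i_t,s_t\mid O_t)\leqslant H(W|O_t)-H(W|O_{t+1}).$$

Each of the two left-hand sides therefore sums over $t$ to at most $H(W)$.

By the triangle inequality, (2) and data processing,

$$\mathbf h_{p_t}^2\big(\mathbf f(\hat y_t^W),\mathbf f(\hat y_t)\big)=\mathbf h^2(\tilde Q_t^W,\tilde P_t)\leqslant2\,\mathrm{KL}(P_t^W,Q_t^W)+2\,\mathrm{KL}(\tilde P_t^W,\tilde P_t).$$

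The first claim follows by Cauchy–Schwarz.

For the second claim, the conditional mean of $Z(i_t,j_t)-Z(p_t,j_t)$ given $(O_t,W)$ is the integral of $Z$ against $P_t^W-Q_t^W$. By (2), it is at most $\sqrt{2\,\mathrm{KL}(P_t^W,Q_t^W)}$. We conclude again by Cauchy–Schwarz. □

### 6.3. The intended actions nearly pass the worst test

**Lemma 6.3.**

$$\mathbb E\sum_{t\leqslant\nu}\big(U(x_t,j_t)-\alpha\big)\leqslant3\pi\,\Gamma\sqrt{M/\lambda(\gamma)}.$$

*Proof.* For $u\in\mathbb R^{\mathcal I\times\mathcal J}$ and $y\in\Delta(\mathcal J)$, define

$$G_t(u,y)=\phi\big(u(x_t,\cdot),\mathbf f(y)\big)-\phi\big(u(x_t,\cdot),\mathbf f(\hat y_t)\big),\qquad S_k=\mathbb E\sum_{t\leqslant\nu}G_t\big(U_k,\hat y_t^{W_k}\big).$$

We have $S_0=0$. Proposition 5.1, (12) and Lemma 6.2 give

$$S_k\leqslant\mathbb E\sum_{t\leqslant\nu}G_t\big(U_{k-1},\hat y_t^{W_k}\big)+3\pi\,2^{-k}\sqrt{\frac{MH(W_k)}{\lambda(\gamma)}}.$$

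The pair $(O_t,W_{k-1})$ determines the event $\{\nu\geqslant t\}$ and the concave function $G_t(U_{k-1},\cdot)$. Given this pair, the conditional mean of $\hat y_t^{W_k}$ is $\hat y_t^{W_{k-1}}$. By Jensen's inequality, the first term on the right is at most $S_{k-1}$. Hence $S_k\leqslant3\pi\Gamma\sqrt{M/\lambda(\gamma)}$ for all $k$.

By (3), $\alpha\geqslant\phi(U(x_t,\cdot),\mathbf f(\hat y_t))$. Therefore

$$U(x_t,j_t)-\alpha\leqslant U_k(x_t,j_t)-\phi\big(U_k(x_t,\cdot),\mathbf f(\hat y_t)\big)+2^{1-k}.$$

Given $(O_t,W_k)$, the conditional mean of $U_k(x_t,j_t)$ is $U_k(x_t,\hat y_t^{W_k})$, which is at most $\phi(U_k(x_t,\cdot),\mathbf f(\hat y_t^{W_k}))$. The left-hand side of the lemma is thus at most $S_k+2^{1-k}M$. Let $k\to\infty$. □

### 6.4. From intended actions to realized actions

**Lemma 6.4.**

$$\mathbb E\sum_{t\leqslant\nu}\big(U(i_t,j_t)-U(x_t,j_t)\big)\leqslant2M\gamma+3\,\Gamma\sqrt{M/\lambda(\gamma)}.$$

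*Proof.* At each stage, $U(p_t,j_t)-U(x_t,j_t)\leqslant2\gamma$. Next, write $U=\sum_{k\geqslant1}(U_k-U_{k-1})$, a uniformly convergent series. Apply the second part of Lemma 6.2 to each term, using (12):

$$\mathbb E\sum_{t\leqslant\nu}\big(U(i_t,j_t)-U(p_t,j_t)\big)\leqslant\sum_{k\geqslant1}3\cdot2^{-k}\sqrt{2MH(W_k)}\leqslant3\Gamma\sqrt{2M}.$$

Finally, $2\leqslant1/\lambda(\gamma)$ by Lemma 2.2. □

### 6.5. Final bound

Adding Lemmas 6.3 and 6.4 proves (11).

The quantity $\Phi_T$ is at most the sum of the corresponding maxima over the blocks, the last block being truncated at $T$. Every block that meets $[T]$ has length $2^b\leqslant T$. Apply (10) to each block, conditionally on the earlier ones. Then (11) and Lemma 2.2(ii) give

$$\mathbb E[\Phi_T]\leqslant(5+3\pi)\sum_{2^b\leqslant T}2^b\rho(2^b/\Gamma^2)\leqslant(5+3\pi)\,\rho(T/\Gamma^2)\sum_{2^b\leqslant T}\sqrt{2^bT}\leqslant50\,T\rho(T/\Gamma^2),$$

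because $(5+3\pi)(2+\sqrt2)<50$.

The theorem is trivial if $\mathbf g=0$. Otherwise, rescale $\mathbf g$ and $\mathcal C$ as in Section 3. Part (ii) follows with $\Gamma=\sqrt{\log(d+1)}$. For part (i), take $\Gamma=16\log N$ and use Lemma 2.2(ii). □

## 7. An efficient strategy for the orthant

We now assume that $\mathbb R^d_-$ is approachable, and we improve (1) in terms of its own parameters. Let $\mathbf r(x,f)\in\mathbb R^d$ have components $\phi(\mathbf g^n(x,\cdot),f)$.

Kwon and Perchet [KP17, Sections 5.1, 5.2 and A.2] construct polytopes $(\mathcal F^k)_{k\in\mathcal K}$ covering $\mathcal F$, a finite set $\mathcal A\subset\Delta(\mathcal I)$, and linear maps $\mathbf r^{[k]}(a,\cdot):\mathbb R^{\mathcal I\times\mathcal S}\to\mathbb R^d$ of Euclidean operator norm at most $L_{\mathbf r}$. These objects satisfy:

- (a) $\mathbf r^{[k]}(a,f)=\mathbf r(a,f)$ for all $a\in\mathcal A$ and $f\in\mathcal F^k$;
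- (b) for each $f\in\mathcal F$, some convex combination of the vectors $\mathbf r(a,f)$, $a\in\mathcal A$, lies in $\mathbb R^d_-$.

Discard the polytopes $\mathcal F^k$ whose dimension is lower than that of $\mathcal F$. The others still cover $\mathcal F$, because their union is closed and dense. An affine function that agrees with a concave function on a nonempty relatively open subset of $\mathcal F$ dominates it on all of $\mathcal F$. Hence, componentwise,

$$\mathbf g(a,j)\leqslant\mathbf r(a,\mathbf f(j))\leqslant\mathbf r^{[k]}(a,\mathbf f(j))\qquad\text{for all }k,a,j.\tag{13}$$

So there is no need to ensure that the average flags fall in the right polytopes. Blackwell's strategy can be run directly in $\mathbb R^d$, with the flag estimator of [KP17].

Assume that $L_{\mathbf r}$ and $\|\mathbf g\|_2$ are positive. Let $\gamma_0=(L_{\mathbf r}|\mathcal I|/\|\mathbf g\|_2)^{2/3}$, $\gamma_t=\min\{1,\gamma_0t^{-1/3}\}$ and $R_0=0$. At stage $t$:

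- find $q_t\in\Delta(\mathcal K\times\mathcal A)$ such that $\sum_{k,a}q_t^{ka}\langle(R_{t-1})_+|\mathbf r^{[k]}(a,\mathbf f(j))\rangle\leqslant0$ for all $j\in\mathcal J$;
- draw $(k_t,a_t)\sim q_t$, and then $i_t\sim p_t$, where $p_t^i=(1-\gamma_t)a_t^i+\gamma_t/|\mathcal I|$;
- let $\hat f_t$ have the single nonzero entry $1/p_t^{i_t}$, in position $(i_t,s_t)$;
- set $\hat r_t=\mathbf r^{[k_t]}(a_t,\hat f_t)$ and $R_t=R_{t-1}+\hat r_t$.

The first step is a linear program whose size does not depend on $t$. It is feasible by (a), (b) and the minimax theorem.

**Theorem 7.1.** *For all $T\geqslant1$ and all strategies of Nature, this strategy guarantees*

$$\mathbb E[\mathbf d_2(\bar g_T,\mathbb R^d_-)]\leqslant\frac{5\,\|\mathbf g\|_2^{1/3}(L_{\mathbf r}|\mathcal I|)^{2/3}}{T^{1/3}}+\frac{\|\mathbf g\|_2}{\sqrt T}.$$

*Proof.* If $T<\gamma_0^3$, the right-hand side exceeds $\|\mathbf g\|_2$ and there is nothing to prove. Assume $T\geqslant\gamma_0^3$, and put $v=L_{\mathbf r}^2|\mathcal I|^2/\gamma_T$.

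Let $t\leqslant T$. Given the past and $(k_t,a_t,j_t)$, the vector $\hat r_t$ has mean $r_t=\mathbf r^{[k_t]}(a_t,\mathbf f(j_t))$. Its conditional second moment is at most $L_{\mathbf r}^2\sum_i1/p_t^i\leqslant v$.

The choice of $q_t$ gives $\mathbb E\langle(R_{t-1})_+|\hat r_t\rangle\leqslant0$. Since $\|(R_t)_+\|_2\leqslant\|(R_{t-1})_++\hat r_t\|_2$, induction yields $\mathbb E\|(R_T)_+\|_2^2\leqslant vT$.

By orthogonality of martingale differences,

$$\mathbb E\Big\|\sum_{t\leqslant T}(\hat r_t-r_t)\Big\|_2^2\leqslant vT,\qquad
\mathbb E\Big\|\sum_{t\leqslant T}\big(g_t-\mathbf g(p_t,j_t)\big)\Big\|_2^2\leqslant\|\mathbf g\|_2^2\,T.$$

Moreover $\|\mathbf g(p_t,j_t)-\mathbf g(a_t,j_t)\|_2\leqslant2\gamma_t\|\mathbf g\|_2$, and $\mathbf g(a_t,j_t)\leqslant r_t$ by (13). The distance to $\mathbb R^d_-$ is nondecreasing in each coordinate, so

$$\mathbb E[\mathbf d_2(\bar g_T,\mathbb R^d_-)]\leqslant2\sqrt{\frac vT}+\frac{\|\mathbf g\|_2}{\sqrt T}+\frac{2\|\mathbf g\|_2}T\sum_{t\leqslant T}\gamma_t.$$

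The first term equals $2\|\mathbf g\|_2\gamma_0T^{-1/3}$, and the last is at most $3\|\mathbf g\|_2\gamma_0T^{-1/3}$. □

## 8. Discussion

### 8.1. Comparison with [KP17]

The factor removed from (1) can be exponential even when the signals are well conditioned. Take the two-marginal structure with $|\mathcal Q|=m$, $\eta_0=0$ and $\eta_1=1/2$, with any number of copies of the two actions. Nature has $2m$ actions, and $\lambda(1)\geqslant1/416$.

Fix a law $w$ of $\chi$ whose $2^m$ subset sums are distinct, and let the probability $q$ of $b=1$ run over $[0,1]$. This describes a segment of $\mathcal F$. If $c$ is the indicator of $\{b=1,\ \chi\in\mathcal E\}$ for a set $\mathcal E\subset\mathcal Q$, then $\phi(c,\cdot)=\min\{q,w(\mathcal E)\}$ on that segment.

In [KP17], $\mathbf f^{-1}$ is affine on each $\mathcal F^k$, so all these functions are affine there too. Hence $|\mathcal K|\geqslant2^m-1$, and (1) contains the factor $(2^m-1)^{2/3}$. For the same games, Theorem 6.1 gives $O\big(\|\mathbf g\|_2\log^{2/3}(m|\mathcal I|)\,T^{-1/3}\big)$.

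In other games (1) may be smaller than the bound of Theorem 6.1, because $L_{\mathbf r}$ takes the payoffs into account. Theorem 7.1 improves on (1) in every game.

### 8.2. Scope of the lower bounds

The lower bounds are worst-case statements over payoffs and targets. A particular game can be much easier, and under full information no logarithm is needed for the Euclidean distance. The target in Theorem 4.6 is a general polyhedral cone. We do not know whether the square in $\log^2N$ is needed when the target is an orthant.

### 8.3. Computational efficiency

The strategy of Section 5.4 solves one finite zero-sum game per block, and we make no efficiency claim for it. The strategy of Section 7 has constant per-step complexity. As in [KP17], that complexity still depends on $|\mathcal K||\mathcal A|$.

## Appendix A. Proofs of technical lemmas

### A.1. Proof of Lemma 2.2

(i) As an infimum of linear functions, $\Lambda$ is concave and upper semicontinuous. So the maxima defining $\lambda$ are attained. Each of them is concave and nondecreasing in $\gamma$, and hence so is $\lambda$. In particular, $\lambda$ is continuous on $(0,1]$ and $\lambda(\gamma)\geqslant\gamma\lambda(1)$.

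Two pure actions with different flags form an admissible pair, which gives $\Lambda\leqslant2/4$. For uniform $p$, (2) gives $\mathbf h_p^2(f,f')\geqslant\|f-f'\|_2^2/(4|\mathcal I|)$. The linear map $\mathbf f$ is injective on $\mathbb R^{\mathcal B}$ for each of the finitely many identifiable sets $\mathcal B$, so $\lambda(1)>0$.

Thus $\gamma^2\lambda(\gamma)$ increases continuously from $0$. The claims on $\rho$ follow.

(ii) The first bound follows from $\lambda(\gamma)\geqslant\max\{\gamma\lambda(1),\lambda(0)\}$. If $\gamma=\rho(t/a)$, then $t(\gamma/\sqrt a)^2\lambda(\gamma/\sqrt a)\leqslant(t/a)\gamma^2\lambda(\gamma)\leqslant1$. Hence $\rho(t)\geqslant\gamma/\sqrt a$.

(iii) For each $i$, choose $p_i$ with $p_i^i\geqslant1-\gamma$ and $\Lambda(p_i)\geqslant\lambda(\gamma)$. Take $p=\sum_ix^ip_i$, and use the concavity of $\Lambda$. □

### A.2. Proof of Lemma 4.3

Fix $i'\in\mathcal I'$, with image $i$. Take $p$ with $p^i\geqslant1-\gamma$ and $\Lambda(p)\geqslant\lambda(\gamma)$. We may assume $\Lambda(p)>0$. Lift $p$ to a law $p'$ on $\mathcal I'$ that puts mass $p^i$ on $i'$.

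Let $(y,y')$ be admissible for $\mathbf s'$, and let $w,w'$ be the corresponding laws of the label. For each label $\ell$ with $w^\ell w'^\ell>0$, let $y_\ell,y'_\ell$ be the conditional laws. In an identifiable set for $\mathbf s'$, the actions with a given label map injectively onto an identifiable set for $\mathbf s$. We may therefore view $y_\ell,y'_\ell$ as elements of $\Delta(\mathcal J)$, and $h_\ell=\mathbf h_p(\mathbf f(y_\ell),\mathbf f(y'_\ell))$ satisfies $h_\ell\geqslant\sqrt{\Lambda(p)}\,\|y_\ell-y'_\ell\|_1$.

Expanding the squares gives

$$\mathbf h_{p'}^2(\mathbf f'(y),\mathbf f'(y'))=\mathbf h^2(w,w')+\sum_\ell\sqrt{w^\ell w'^\ell}\;h_\ell^2.$$

On the other hand,

$$\|y-y'\|_1\leqslant\|w-w'\|_1+\sum_\ell\min\{w^\ell,w'^\ell\}\,\|y_\ell-y'_\ell\|_1
\leqslant2\,\mathbf h(w,w')+\Big(\frac1{\Lambda(p)}\sum_\ell\sqrt{w^\ell w'^\ell}\;h_\ell^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $1/\Lambda'(p')\leqslant4+1/\Lambda(p)\leqslant3/\Lambda(p)$, where we used $\Lambda(p)\leqslant1/2$. Hence $\lambda'\geqslant\lambda/3$, and $\rho'(t)\leqslant\rho(t/3)\leqslant\sqrt3\,\rho(t)$. □

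### A.3. Proof of Lemma 4.5

For $\chi\neq\chi'$, we have $\mathbf f(\chi,0)+\mathbf f(\chi',1)=\mathbf f(\chi,1)+\mathbf f(\chi',0)$. An identifiable set therefore contains both $(\chi,0)$ and $(\chi,1)$ for at most one value $\chi_0$. If there is no such value, choose $\chi_0$ arbitrarily.

Let $\xi=y-y'$ for an admissible pair supported on this set. Put

$$\omega^\chi=\xi^{\chi,0}+\xi^{\chi,1},\qquad\tau=\sum_\chi\xi^{\chi,1},\qquad\Omega=\sum_{\chi\neq\chi_0}|\omega^\chi|.$$

The entries with $\chi\neq\chi_0$ contribute exactly $\Omega$ to $\|\xi\|_1$. Moreover $|\xi^{\chi_0,1}|\leqslant|\tau|+\Omega$ and $|\xi^{\chi_0,0}|\leqslant|\omega^{\chi_0}|+|\tau|+\Omega$. Hence

$$\|\xi\|_1^2\leqslant(3\|\omega\|_1+2|\tau|)^2\leqslant13\,(\|\omega\|_1^2+\tau^2).$$

Applying (2) to each outcome of the public coin gives

$$\mathbf h^2(\mathbf s(i,y),\mathbf s(i,y'))\geqslant\frac{\|\omega\|_1^2+\eta_i^2\tau^2}8\geqslant\frac{\eta_i^2}{104}\,\|\xi\|_1^2.$$

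So $\Lambda(p)\geqslant(p^0\eta_0^2+p^1\eta_1^2)/104$, which implies the lemma. □
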